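\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\title{The Number of Nodes Needed to Fit Noisy Samples of a Continuous Function with one Hidden Layer without Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Zaresky-Williams fitted $p$ samples of a continuous function exactly with $p$ hidden nodes, and suspected that such a model would overfit noisy data. This paper determines how many nodes a network with one hidden layer needs in order to fit $p$ noisy samples exactly and still converge to the underlying function. For ReLU nodes and uniform inputs in $[0,1]^n$, the answer is asymptotically $3p$ when $n=1$ and $p/(n+1)$ when $n\geq 2$. The second number is one parameter per sample, the least that permits an exact fit at all. The same holds, for $n\ge2$, for sigmoid nodes and for vector valued functions. We also find the exact exponent of the volume on which a ReLU interpolant with $cp$ nodes must depart from a ReLU target. It is an explicit step function of $c$.
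\end{abstract}

\section{Introduction}

Sums of the form $F(x)=\sum_{j=1}^N\theta_j g(\delta_j\cdot x+b_j)$ are dense in $C([0,1]^n)$ when $g$ is the sigmoid or the ReLU (1, 2). Zaresky-Williams (3) gave a one-step formula that reproduces $p$ samples with one hidden node for each, and warned that a model which absorbs all the noise will probably predict badly. That construction uses a separate small network for every sample, but a single network with $p$ nodes can also fit $p$ samples (4). Is overfitting \textit{forced} by this number of nodes? More generally, how many nodes does it take to have zero training loss and also converge to the true function?

The two requirements have mostly been studied separately. For an exact fit of generic inputs, Baum's slab construction (5) was adapted to real labels with $4\lceil p/n\rceil$ ReLU nodes (6). Madden and Thrampoulidis (7) showed that about $2p/n$ nodes suffice for the sigmoid and many other activations, which is at least twice what a parameter count demands. These results do not control the network away from the samples.

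Consistent interpolation, or benign overfitting, can be obtained by adding narrow spikes to a good estimator (8). This has been done with two hidden ReLU layers of width linear in $np$ (9) and with wide networks having modified activations (10). See (11) for a version with vanishing training error under gradient flow. If the hidden weights are fixed in advance, the expected excess risk of an interpolant is at least the noise variance times $p/N$, so one needs $N/p\to\infty$ (12). Particular interpolants, such as univariate networks of least norm (13, 14) and threshold networks of least size (15), have been shown to overfit in a tempered way.

We show that the answer depends on the dimension. On an interval the warning of (3) is correct for every ReLU interpolant with $p$ nodes, and remains correct up to $3p$ nodes. In dimension two or more, consistency costs asymptotically nothing beyond the parameter count. In particular, for random data in fixed dimension, the factor of two in (7) disappears. To our knowledge, neither threshold was known.

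The next section states and proves the main theorem and discusses its assumptions. It then treats vector valued functions and the sigmoid, and finally the trade-off between the number of nodes and the volume that the noise contaminates.

\section{Main Theorem and Discussion}

Let $K=[0,1]^n$. A \textit{network with $N$ nodes} is a function
$$F(x)=\sum_{j=1}^N\theta_j\, g(\delta_j\cdot x+b_j),\qquad \theta_j\in\mathbb R^m,\ \delta_j\in\mathbb R^n,\ b_j\in\mathbb R,$$
where $g$ is the ReLU $t_+=\max(t,0)$ or the sigmoid $1/(1+e^{-t})$. An invertible output activation, as in (3), can be absorbed into the labels, so we omit it.

The inputs $x_1,\dots,x_p$ are independent and uniform on $K$. The labels are $y_i=f(x_i)+\xi_i$, where $f\in C(K,\mathbb R^m)$. The $\xi_i$ are independent of each other and of the inputs, and have a common density with mean zero and finite variance. An \textit{interpolant} is a network with $F(x_i)=y_i$ for all $i$.

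Everything except $p$ is fixed. We write w.h.p.\ for ``with probability tending to one as $p\to\infty$'', and $o_P$ for smallness in probability. Norms are taken on $K$, the volume of a set $S$ is $|S|$, and $C$ denotes constants independent of $p$. For integers $k>n$ put
$$\gamma_k=\frac{n-1}{k-n}.$$

\subsection{Benign Interpolation Theorem}

Let $g$ be the ReLU and $m=1$. Put $c^*=3$ if $n=1$, and $c^*=1/(n+1)$ if $n\ge2$.
\begin{enumerate}
\item[(i)] If $c>c^*$ and $\epsilon>0$, then w.h.p.\ some interpolant with at most $cp$ nodes satisfies $\|F-f\|_2\le\epsilon$.
\item[(ii)] If $c<c^*$, there is an $\epsilon>0$ such that w.h.p.\ no interpolant with at most $cp$ nodes satisfies $\|F-f\|_2\le\epsilon$. When $n\geq2$, almost surely there is no interpolant of that size at all.
\end{enumerate}

\subsubsection{Proof}

The plan for $n\geq 2$ is to divide nearly all the samples into groups of $k$, each lying in a slab much thinner than $1/p$. Each group is fitted by about $k/(n+1)$ nodes that cancel outside its slab. Steps 1--5 assume $n\ge2$. Apart from Lemma 2, they are written for every $m$ and both activations.

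\paragraph{Step 1: slabs.}
Let $\mathcal H$ be the set of affine functions $\ell$ with $|\nabla\ell|=1$ that vanish somewhere on $K$. Put
$$S(\ell,t)=\{x\in K:|\ell(x)|\le t\},\qquad d(\ell,\ell')=\min_\pm\sup_K|\ell\pm\ell'|.$$
Then $d$ is a bounded metric on the corresponding hyperplanes.

\medskip\noindent\textbf{Lemma 1.} \textit{Let $\beta>0$ and $t_0=p^{-1-\beta}$.}
\begin{enumerate}
\item[(a)] \textit{$|S(\ell,t)|\le Ct$ and $|S(\ell,t)\cap S(\ell',t)|\le Ct^2/d(\ell,\ell')$.}
\item[(b)] \textit{There is an $M=M(n,\beta)$ such that w.h.p.\ every $S(\ell,t)$ with $t\ge t_0$ contains at most $Mt/t_0$ inputs.}
\item[(c)] \textit{If $k>n$ and $\beta>\gamma_k$, then only $o_P(p)$ inputs lie in some $S(\ell,t_0)$ that contains $k$ or more inputs.}
\end{enumerate}

\noindent\textit{Proof.} The first bound in (a) is clear, and gives the second when $d\le4t$. Suppose $d>4t$ and the slabs meet. If $\phi\le\pi/2$ is the angle between the hyperplanes, then $d\le2t+\sqrt n\,\phi$, so $\phi\ge d/(2\sqrt n)$. The intersection projects into a parallelogram of area $4t^2/\sin\phi$, which proves (a).

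The set $\mathcal H$ has a $t_0$-net of size $O(t_0^{-n})$. Hence, for fixed $j$, the expected number of $j$-sets of inputs lying in a common $S(\ell,t_0)$ is
$$O(p^jt_0^{j-n})=O(p^{\,n-\beta(j-n)}).$$
This tends to zero if $j$ is large. Since $S(\ell,t)$ is covered by $\lceil t/t_0\rceil$ such slabs, (b) follows. For $j=k$ and $\beta>\gamma_k$ the bound is $o(p)$, which gives (c). \hfill$\square$

\paragraph{Step 2: blocks.}
Use coordinates $(\zeta,s)\in\mathbb R\times\mathbb R^{n-1}$. An \textit{$r$-block} is a network $B=\sum_{j=1}^r\theta_jg(\lambda_j)$, where each $\lambda_j(\zeta,s)$ is affine with positive $\zeta$-coefficient, such that
$$\sum_j\theta_j\lambda_j\equiv0\quad\text{(ReLU)},\qquad\sum_j\theta_j=0\quad\text{(sigmoid)}.$$
For $s\in[0,1]^{n-1}$, and uniformly over any compact family of $r$-blocks,
\begin{equation}
|B(\zeta,s)|\le Ce^{-|\zeta|/C},\qquad\text{and for the ReLU, } B(\zeta,s)=0\text{ when }|\zeta|>C.\tag{A}
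\end{equation}

Call a $k$-tuple of points $(s_a,v_a)\in\mathbb R^{n-1}\times\mathbb R^m$ \textit{$r$-solvable} if there are numbers $\zeta_1,\dots,\zeta_k$ and a tolerance $\eta>0$ with the following property. Whenever $|\zeta_a'-\zeta_a|\le\eta$ and $|(s_a',v_a')-(s_a,v_a)|\le\eta$ for all $a$, some $r$-block satisfies $B(\zeta_a',s_a')=v_a'$ for all $a$, and its parameters can be chosen to depend continuously on the primed data.

Call $(r,k)$ \textit{admissible} if there are a pattern $z_1,\dots,z_k\in\mathbb R^{n-1}\times\mathbb R^m$ and a constant $C_0$ such that $(z+\tau z_a)_{a\le k}$ is $r$-solvable for every $\tau>0$ and every $z=(s,v)$ with $|v|>C_0\tau$.

\medskip\noindent\textbf{Lemma 2.} \textit{For the ReLU and $m=1$, the pair $(r,k)$ is admissible whenever $r\ge3$ and $k\le(r-1)(n+1)$.}

\medskip\noindent\textit{Proof.} Points can be dropped from a solvable tuple, so let $k=(r-1)(n+1)$. The pattern consists of $r-1$ groups. Group $j$ has $n+1$ affinely independent points $(s,v)\in\mathbb R^n$ with $j<v<j+1$. Take $C_0=r$, and write $z+\tau z_a=(s_a,v_a)$. All the $v_a$ have one sign, which we may assume is positive. After renumbering the groups, there are $0=h_0<\dots<h_{r-1}$ such that the labels of group $j$ lie in $(h_{j-1},h_j)$.

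Let $\psi$ be the continuous piecewise linear function that takes the values
$$h_0,\ \dots,\ h_{r-3},\ h_{r-1},\ 0$$
at knots $b_0<\dots<b_{r-1}$ and vanishes outside $[b_0,b_{r-1}]$. Space the knots so that the slope changes at each one. For $a$ in group $j$, choose $\zeta_a\in(b_{j-1},b_j)$ with $\psi(\zeta_a)=v_a$. The slope there is nonzero, so the points $(\zeta_a,s_a)$ of each group are affinely independent.

For nearby data, let $L_j$ be the affine interpolant of group $j$, and put $L_0=L_r=0$. For $0\le j<r$ write $L_{j+1}-L_j=\theta_j\lambda_j$, where $\lambda_j$ has $\zeta$-coefficient one. Then $\theta_j$ and $\lambda_j$ are continuous in the data, and $\lambda_j$ is close to $\zeta-b_j$. The sum $\sum\theta_j\lambda_j$ telescopes to zero, and $\sum\theta_j(\lambda_j)_+$ equals $L_j$ at the points of group $j$. \hfill$\square$

\paragraph{Step 3: packing the samples into slabs.}
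We use the theorem of Pippenger and Spencer (16), in the maximum degree form contained in (17). For all $k$ and $\epsilon>0$ there is a $D_0$ with the following property. If $D\ge D_0$, and a $k$-uniform hypergraph has degrees at most $D$ and no two edges sharing more than one vertex, then its edges can be split into at most $(1+\epsilon)D$ matchings.

From now on write $x=(u,s)\in[0,1]\times[0,1]^{n-1}$. Fix $k>n$ and $0<\gamma<\gamma_k$, and put
$$w=p^{-1-\gamma},\qquad W=w\log^2p.$$

\noindent\textbf{Lemma 3.} \textit{Fix $\kappa>0$ and $\zeta_1,\dots,\zeta_k\in\mathbb R$. Let $x_i=(u_i,s_i)$, $i\le p$, be independent points of $K$, with $u_i$ uniform and independent of $s_i$. Let $V_1,\dots,V_k$ be disjoint sets of $q=\lfloor\kappa p\rfloor$ indices, for which the $s_i$ have densities bounded by $C$. Then there are $q-o_P(q)$ disjoint tuples $(i_1,\dots,i_k)\in V_1\times\dots\times V_k$, each with its own function $\lambda(x)=u-\omega\cdot s-b$, $b\in[0,1]$, such that}
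\begin{equation}
\Bigl|\frac{\lambda(x_{i_a})}{w}-\zeta_a\Bigr|\le\frac1{\log p}\ \text{ for all }a,\qquad|\lambda(x_i)|>W\ \text{ for all other }i\le p.\tag{B}
\end{equation}

\noindent\textit{Proof.} Choose $\beta$ with $\max\{\gamma,\frac{n-2}{k-n}\}<\beta<\gamma_k$. Put
$$h=1/\lceil p^{1+\beta}\rceil,\qquad\Omega=(h\log p)\mathbb Z^{n-1}\cap[0,1/\log p]^{n-1}.$$
A tuple in $V_1\times\dots\times V_k$, together with a direction $\omega\in\Omega$, is an \textit{edge} if the $k$ numbers $u_{i_a}-\omega\cdot s_{i_a}-w\zeta_a$ lie modulo one in a common arc $[b,b+h)$, where $b\in h\mathbb Z\cap[0,1)$. This has probability $h^{k-1}$. So the expected number of edges is $qD$, where the expected degree is
$$D=\#\Omega\cdot(qh)^{k-1}=p^{\,n-1-\beta(k-n)+o(1)}\to\infty.$$

Condition on a given tuple and direction $\omega$ forming an edge. Then $b$ is uniform among its possible values, while the $s_i$ and all points outside the tuple keep their joint law. Fix $j$ vertices of this edge, and count the other edges that meet it in exactly those vertices. If $j=1$, the expected count is at most $D$.

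Let $j\ge2$. Edges with direction $\omega$ require $j<k$, and contribute at most $(qh)^{k-j}=o(1)$. For a direction $\omega'=\omega+\nu h\log p$ with $\nu\ne0$, the numbers $(\omega'-\omega)\cdot s_i$ at the $j$ shared vertices must agree to within $2h$. (They are $o(1)$, so reduction modulo one plays no role.) This has probability at most $(C/(|\nu|\log p))^{j-1}$. These directions therefore contribute at most
$$\frac{C(qh)^{k-j}}{\log p}\sum_{\nu\in\mathbb Z^{n-1},\ 0<|\nu|\le1/h}|\nu|^{1-j}.$$
If $j>n$, the sum is bounded and the contribution is $o(1)$. If $2\le j\le n$, the sum is $O(h^{j-n}\log p)$ and the contribution is $O(p^{\,n-j-\beta(k-n)})=o(1)$.

It follows that an edge shares two or more vertices with another edge with probability $o(1)$. It also follows that each degree $X$ has $\mathbb EX^2\le D(1+D+o(1))$, so its variance is at most $2D$. For fixed $\epsilon>0$ this gives
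$$\mathbb E\bigl[X\mathbf 1_{X>(1+\epsilon)D}\bigr]\le\frac{1+\epsilon}{\epsilon^2D}\,\mathbb E(X-D)^2=O(1).$$

Delete every edge that shares two or more vertices with another, or has a vertex of degree above $(1+\epsilon)D$, or has $b$ within $n/\log p$ of $0$ or $1$, or violates the second condition in (B). The last event has conditional probability at most $2pW=o(1)$. In expectation $o(qD)$ edges are deleted. For the surviving edges there is no wrapping modulo one, and $h/w\le1/\log p$, so (B) holds.

By the quoted theorem, the largest matching of surviving edges has expected size at least $(1-o(1))q/(1+\epsilon)^2$. Since $\epsilon$ is arbitrary and there are never more than $q$ disjoint tuples, Markov's inequality finishes the proof. \hfill$\square$

\paragraph{Step 4: fitting the noise.}\mbox{}

\medskip\noindent\textbf{Lemma 4.} \textit{Let $(r,k)$ be admissible, $k>n$, $0<\gamma<\gamma_k$ and $c>r/k$. Let $e_1,\dots,e_p$ be random vectors with $e_i=\xi_i$ for all but $o_P(p)$ indices. Then w.h.p.\ some network $G$ with at most $cp$ nodes has $G(x_i)=e_i$ for all $i$ and $\|G\|_2^2\le p^{-\gamma}$. For the ReLU it also has $|\{x\in K:G(x)\ne0\}|\le p^{-\gamma}$.}

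\medskip\noindent\textit{Proof.} Choose $\epsilon\in(0,1/2)$ with $r/k+6\epsilon<c$. Let $\mu$ be the density of $(s_i,\xi_i)$, and put $\mu_\tau(z)=\min_a\mu(z+\tau z_a)$. Translation is continuous in $L^1$, so $\mu_\tau\to\mu$ in $L^1$ as $\tau\to0$. Fix $\tau$ and a compact set $Z\subset\{|v|>C_0\tau\}$ with $\int_Z\mu_\tau>1-\epsilon$.

Each $z\in Z$ gives a solvable tuple, with some tolerance $\eta_z$. Cover $Z$ by finitely many balls with centers $z$ and radii $\eta_z/4$, and let $\eta$ be the least of these tolerances. Take a grid of cubes of diameter below $\eta/4$. Keep the cubes $Q$ that meet $Z$ and have $\int_Q\mu_\tau>0$. Each lies within $\eta_z/2$ of one of the centers $z$, and inherits that center's numbers $\zeta_a$ and family of blocks.

Let $V_{Q,a}$ consist of the first $\lfloor(1-\epsilon)(p/k)\int_Q\mu_\tau\rfloor$ indices $i\equiv a\pmod k$ with $(s_i,\xi_i)\in Q+\tau z_a$. These sets are disjoint, and w.h.p.\ there are enough indices to fill them. For every $i$, condition on the grid cube containing $(s_i,\xi_i)-\tau z_a$, where $a\equiv i$. The samples remain independent, the $u_i$ remain uniform, and for $i\in V_{Q,a}$ the point $s_i$ is uniform on a fixed box. So Lemma 3 applies to each of the finitely many $Q$. Discard the tuples that contain an index with $e_i\ne\xi_i$. W.h.p.\ the remaining tuples cover at least $(1-2\epsilon)p$ samples.

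The other samples receive spikes. Let
$$T(\zeta)=(\zeta+1)_+-2\zeta_++(\zeta-1)_+\qquad\text{or}\qquad T(\zeta)=\frac{g(\zeta+1)-g(\zeta-1)}{g(1)-g(-1)}$$
for the ReLU and the sigmoid respectively. The \textit{spike} $v\,T((u-u_i)/\rho)$ has at most three nodes and equals $v$ at $x_i$. As $\rho\to0$ it tends to zero in $L^2$ and at every other input.

Given $v=(v_i)$ with all $|v_i-e_i|\le\eta/2$, define $G_v$ as the following sum. Each tuple contributes $B(\lambda(x)/w,s)$, where $B$ is the block from its family that makes this term equal $v_i$ at the tuple's inputs. Each remaining index contributes a spike of height $v_i$. There are at most $rp/k+6\epsilon p$ nodes.

Write $G_v(x_i)=v_i+E_i(v)$. The map $E$ is continuous. By (A) and (B), the blocks contribute at most $Cp\,e^{-(\log^2p)/C}$ to each $E_i$. Hence $|E_i(v)|\le\eta/2$ when $p$ is large and $\rho$, chosen after the data, is small. By Brouwer's theorem, $v\mapsto e-E(v)$ has a fixed point $v$, and then $G=G_v$ satisfies $G(x_i)=e_i$. (For the ReLU, simply $E=0$.)

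It remains to bound $G$, which we do by C\'ordoba's method of summing pairwise overlaps (18). For each tuple put $\ell=\lambda/|\nabla\lambda|\in\mathcal H$. Its term is bounded by $C$, and outside $S(\ell,W)$ it is smaller than any power of $p$ (zero for the ReLU). Each tuple lies in its own slab $S(\ell,W)$. So Lemma 1(b), with $\beta=\gamma/2$, shows that for $t\ge W$ at most $C(1+tp^{1+\gamma/2})$ tuples have $d(\ell,\ell')\le t$. Summing Lemma 1(a) over dyadic $t\geq W$ gives
$$\sum_{\ell'}|S(\ell,W)\cap S(\ell',W)|\le C\bigl(W+W^2p^{1+\gamma/2}\log p\bigr)\le CW.$$
Thus $\|G\|_2^2\le CpW=Cp^{-\gamma}\log^2p$ for small $\rho$. For the ReLU the volume of $\{G\ne0\}$ obeys the same bound. Running the argument with a slightly larger $\gamma$ removes the factor $C\log^2p$. \hfill$\square$

\paragraph{Step 5: the theorem for $n\ge2$.}
By (1, 2), there are deterministic networks $F_p$ with $o(p)$ nodes that converge uniformly to $f$. Put $e_i=y_i-F_p(x_i)$. Given $x_i$, the law of $e_i$ is the noise law shifted by $o(1)$, so it is within $o(1)$ of the noise law in total variation. By maximal coupling, there are independent copies $\xi_i'$ of the noise, independent of the inputs, with $\Pr(e_i\ne\xi_i')\to0$. Apply Lemma 4 with $\xi_i'$ in place of $\xi_i$. Then $F_p+G$ is an interpolant whose $L^2$ distance from $f$ tends to zero.

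So (i) holds whenever $c>r/k$ for an admissible pair with $k>n$. By Lemma 2 we may take $r/k=r/((r-1)(n+1))$, which tends to $1/(n+1)$.

For (ii), let $P=n+m$ for the ReLU and $P=n+m+1$ for the sigmoid. A node has $P$ parameters, since for the ReLU we may take $(\delta_j,b_j)$ on the unit sphere. For fixed inputs, the vector $(F(x_i))_i\in\mathbb R^{mp}$ is a locally Lipschitz function on a manifold of dimension $NP$. Its image is null when $NP<mp$, and the labels have a density. Hence almost surely every interpolant has
\begin{equation}
N\ge mp/P.\tag{C}
\end{equation}

\paragraph{Step 6: the theorem for $n=1$.}
For (i), add a narrow spike to $F_p$ at each input. This uses $3p+o(p)$ nodes.

For (ii), we claim that a continuous piecewise affine $\phi:[-1,1]\to\mathbb R^m$ with at most two knots satisfies
\begin{equation}
\int_{-1}^1|\phi|\ge|\phi(0)|/8.\tag{D}
\end{equation}
On an affine piece of length $l$ where $|\phi|$ has maximum $H$, the slope is at most $2H/l$, so the integral is at least $Hl/4$. This proves (D) if $0$ lies in a piece of length at least $1/2$. Otherwise both knots are ends of a piece that contains $0$ and lies in $(-1/2,1/2)$. At one of them $|\phi|\ge|\phi(0)|$, and the adjoining outer piece has length at least $1/2$.

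Let $c<3$ and $\alpha=(1-c/3)/2$, and put $I_i=[x_i-\kappa/p,x_i+\kappa/p]$. The number of intersecting pairs of these intervals has mean at most $2\kappa p$ and variance $O(p)$. So if $\kappa,\eta>0$ are small, then w.h.p.\ at least $(1-\alpha)p$ indices have $|\xi_i|\ge\eta$ and $I_i\subset[0,1]$ disjoint from all other $I_j$. A network with at most $cp$ nodes has three or more knots in at most $cp/3$ of these intervals, which leaves at least $\alpha p$ others. On each of those, apply (D) to $F-f(x_i)$. Since $f$ is uniformly continuous,
$$\|F-f\|_2\ge\|F-f\|_1\ge\alpha\kappa\eta/8-o(1).$$
This completes the proof of the theorem. \hfill$\square$

\subsubsection{Discussion of Theorem and Assumptions}

The dimension enters through the number of available directions. A slab of width $o(1/p)$ rarely contains two inputs. On an interval there is only one direction, so nearly every sample needs its own spike. For $n\ge2$ there are polynomially many distinguishable directions. That is enough to place nearly every sample in a thin slab with $k-1$ others, for any fixed $k$.

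It is therefore essential that the hidden weights depend on the data. In (3) they are arbitrary, and by (12) no constant $c$ gives vanishing expected excess risk if they are fixed beforehand. Some assumption on the noise is needed as well: with noiseless labels from a fixed network, a bounded number of nodes suffices. No bound on the weights is assumed in (ii).

\subsubsection{Alternative Statement of Theorem}

There is a learning rule, using neither $f$ nor the noise law, whose output $\hat F$ is an interpolant with $\hat N$ nodes such that
$$\|\hat F-f\|_2\to0\quad\text{and}\quad\hat N/p\to c^*\quad\text{in probability.}$$

To prove this, fix a sequence of networks $\Phi_1,\Phi_2,\dots$ that is dense in $C(K,\mathbb R^m)$. Let $J_p\to\infty$ so slowly that, for large $p$, the number $J_p$ and the sup norms of $\Phi_1,\dots,\Phi_{J_p}$ are at most $\log p$. Let $\hat\Phi$ be the one among these that minimizes
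$$\frac1p\sum_i\bigl(|\Phi_j(x_i)|^2-2y_i\cdot\Phi_j(x_i)\bigr).$$
This quantity has mean $\|\Phi_j-f\|_2^2-\|f\|_2^2$ and variance $O(p^{-1}\log^4p)$. Chebyshev's inequality and a union bound give $\|\hat\Phi-f\|_2\to0$ in probability.

Now let $\hat F$ be an interpolant that minimizes $(N/p-c^*)_++\|F-\hat\Phi\|_2$ to within $1/p$. A measurable choice exists by the Jankov--von Neumann selection theorem. By (i) the infimum tends to zero in probability, so $\hat F$ is consistent and $\hat N/p\le c^*+o_P(1)$. Part (ii) gives the reverse inequality.

\subsection{Extension to vector valued functions and to the sigmoid}

Both statements of the theorem hold for every $m\ge1$ with
$$c^*=\begin{cases}3&\text{ReLU},\ n=1,\\ m/(n+m)&\text{ReLU},\ n\ge2,\\ m/(n+m+1)&\text{sigmoid},\ n\ge2.\end{cases}$$

\subsubsection{Proof}

Step 6 covers the first case. In the others $c^*=m/P$, and (C) is the lower bound. By Step 5 it suffices to show that, for every $J\geq1$, some pair with $k=JP$ and $r\le Jm+n+3$ is admissible.

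Let $\mathbf e_j$ be the standard basis of $\mathbb R^m$, indexed modulo $m$, and put
$$\Psi(\zeta,s)=\sum_{j=1}^{Jm}\mathbf e_j\,g(\zeta-j).$$
Let $\Psi_\vartheta$ denote the networks obtained by perturbing all its parameters. Differentiating in the parameters produces, in output coordinate $\alpha$ alone, any member of
$$X_\alpha=\operatorname{span}\bigl(\{g(\zeta-j):j\le Jm\}\cup\{\lambda(\zeta,s)\,g'(\zeta-j):j\le Jm,\ j\equiv\alpha,\ \lambda\text{ affine}\}\bigr).$$
We claim there are $k=JP$ points $(\zeta_a,s_a)$, with $\zeta_a\notin\mathbb Z$, at which each of $X_1,\dots,X_m$ can take arbitrary values.

For the sigmoid, consider a linear relation among the generators, in which $g'(\zeta-j)$ has the real affine coefficient $\lambda$. The double pole at $\zeta=j+\pi\sqrt{-1}$ forces $\lambda(j+\pi\sqrt{-1},s)=0$ for all real $s$, so $\lambda=0$. The simple poles then force the other coefficients to vanish. Thus $\dim X_\alpha=Jm+J(n+1)=k$. The evaluation determinant of each $X_\alpha$ is a nonzero analytic function of the $k$ points, so generic points work for all $\alpha$.

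For the ReLU, place one point in each strip $j<\zeta<j+1$ with $1\le j\le Jm$, except that when $m$ divides $j$ we place $n+1$ affinely independent points. Each consecutive period of $m$ strips has $n+m$ points, and its generators vanish on earlier periods. So it suffices to treat $J=1$, where $\dim X_\alpha=n+m$. Let $\phi\in X_\alpha$ vanish at the points. The strips $j<\alpha$ show in turn that $\phi=0$ for $\zeta<\alpha$. For $\zeta>\alpha$ we have $\phi=\chi(\zeta)+\omega\cdot s$, with $\chi$ continuous and piecewise linear with integer knots. The last strip gives $\omega=0$ and $\chi=0$ on $(m,\infty)$. Moving left, $\chi$ vanishes at the right end of each strip and at one interior point, hence on the whole strip. So $\phi=0$, and the claim is proved.

Therefore $\vartheta\mapsto(\Psi_\vartheta(\zeta_a,s_a))_a$ is a submersion at $\Psi$. Take the pattern $z_a=(s_a,\Psi(\zeta_a,s_a))$. Blocks remain blocks when $s$ is translated or dilated and when the output is scaled. So we need only show that $(s_a,v+\Psi(\zeta_a,s_a))_a$ is solvable for each $v\in\mathbb R^m$.

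For the ReLU, let $\lambda_0,\dots,\lambda_n$ be $\zeta-L$, $\zeta-L-1$, and $\zeta-L$ plus each coordinate of $s$. They form a basis of the affine functions, and for large $L$ they are negative at all $k$ points. There are unique vectors $a_i$, continuous in $\vartheta$, for which
$$B_\vartheta=\Psi_\vartheta+v\bigl((\zeta+1)_+-\zeta_+\bigr)+\sum_{i=0}^na_i(\lambda_i)_+$$
is a block. It equals $v+\Psi_\vartheta$ near the points.

For the sigmoid, let $\theta_j$ be the outer weights of $\Psi_\vartheta$ and take the block
$$B_\vartheta=\Psi_\vartheta+v\,g(\zeta+L)-\Bigl(v+\sum_j\theta_j\Bigr)g(\zeta-L).$$
As $L\to\infty$, its values at the points converge to those of $v+\Psi_\vartheta$, locally in $C^1$ as functions of $\vartheta$. So for large $L$ the required values are attained at a parameter where evaluation is still a submersion.

In both cases the implicit function theorem gives solvability. \hfill$\square$

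\subsection{Interpolation vs.\ perfect reconstruction}

Let $g$ be the ReLU, $m=1$ and $n\ge2$. Suppose $f$ is itself a network, for instance an affine function. An interpolant can then equal $f$ exactly on most of the cube. Define
$$A_p(c)=\inf\bigl\{\,|\{x\in K:F(x)\ne f(x)\}|\ :\ F\text{ is an interpolant with at most }cp\text{ nodes}\bigr\},$$
$$c_k=\min_{r\ge3}\ \frac r{\min\{k,\ (r-1)(n+1)\}}\qquad(k\ge n),$$
where $r$ runs over the integers. The sequence $c_k$ is nonincreasing, starts at $c_n=3/n$, and tends to $1/(n+1)$.

\subsubsection{Staircase Theorem}

If $c>3/n$, then $A_p(c)=0$ almost surely for all large $p$. If $c_k<c<c_{k-1}$, then
$$A_p(c)=p^{-\frac{n-1}{k-n}+o_P(1)}.$$
For example, in the plane $A_p(c)=p^{-\gamma+o_P(1)}$, and the first steps are
$$\begin{array}{c|cccccc}
c&(1,\frac32)&(\frac34,1)&(\frac35,\frac34)&(\frac12,\frac35)&(\frac49,\frac12)&(\frac5{12},\frac49)\\[2pt]\hline
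\gamma&1&1/2&1/3&1/4&1/7&1/10
\end{array}$$

\subsubsection{Proof}

Subtracting $f$ changes the number of nodes by a constant, and the conditions on $c$ are open. So we may assume $f=0$.

\paragraph{Upper bounds.}
For $c>3/n$ we use a variant of Baum's slabs (5, 6). Split the samples into at most $p/n+2$ groups of at most $n$, with labels of one sign in each group. For a given group, let $H$ be its label of largest modulus. By general position, there is an affine $\ell$ that vanishes at the group's inputs and at no others, and an affine $\lambda$ with $\lambda(x_i)=1-\xi_i/H$ on the group. The three-node network $H\,T(\ell/\rho+\lambda)$ fits the group. As $\rho\to0$, its support in $K$ avoids the other inputs and has volume tending to zero. So $A_p(c)=0$.

Now let $c_k<c<c_{k-1}$, and let $r$ attain the minimum defining $c_k$. Then $k\le(r-1)(n+1)$, since otherwise the same $r$ would give $c_{k-1}\le c_k$. So $c_k=r/k$, and Lemmas 2 and 4 give $A_p(c)\le p^{-\gamma}$ w.h.p.\ for every $\gamma<\gamma_k$.

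\paragraph{Lower bound: setup.}
Fix $\gamma>\beta>\gamma_k$, and let $t_0$ and $M$ be as in Lemma 1. Fix also a small $\epsilon>0$ and a large integer $R$, and put $K'=[\epsilon,1-\epsilon]^n$. Call an input \textit{ordinary} if it lies in $K'$ and in no slab $S(\ell,t_0)$ containing $k$ or more inputs. W.h.p.\ Lemma 1(b) holds, and by Lemma 1(c) at least $(1-3n\epsilon)p$ inputs are ordinary.

Suppose that, on this event, some interpolant $F$ with at most $cp$ nodes has $|\{x\in K:F(x)\ne0\}|\le p^{-\gamma}$. We show that most of its fitting must be done by small cancelling clusters of nodes, and then count dimensions. On $K$ we can write
$$F=A+\sum_{\ell\in\mathcal L}a_\ell\,(\ell)_+,$$
where $A$ is affine, all $a_\ell\ne0$, and $\mathcal L\subset\mathcal H$ consists of $N\le cp$ functions with distinct zero sets. We call its members nodes. Replacing a node $\ell$ by $-\ell$ changes only $A$.

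\paragraph{Crowded nodes.}
Call $\ell$ \textit{crowded} if, for some integer $j\ge1$, at least $jR$ nodes lie within distance $jt_0$ of it. Otherwise call it \textit{sparse}. Choose one such ball for each crowded node. Going through them in order of decreasing radius, select those that are disjoint, as subsets of $\mathcal L$, from the ones already selected. Let the selected balls have centers $\ell_b$ and radii $j_bt_0$.

Then $\sum_bj_b\le N/R$, and each crowded node is within $2j_bt_0$ of some $\ell_b$. The slabs $S(\ell_b,2j_bt_0)$ contain at most $2MN/R$ inputs in total. Let $I$ index the ordinary inputs outside these slabs. Then
\begin{equation}
\#I\ge(1-3n\epsilon)p-2Mcp/R.\tag{E}
\end{equation}

\paragraph{Clusters.}
Put $\Lambda=\log^2p$. A sparse node has fewer than $R$ nodes within distance $t_0$. Consider the $R^2$ disjoint ranges $(t,\Lambda t]$ with $t=t_0\Lambda^{-i}$, $1\le i\le R^2$. By averaging, we can fix one of them such that at most $N/R$ sparse nodes have another node at a distance in $(t,\Lambda t]$. Call those sparse nodes \textit{exceptional}.

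A node is \textit{good} if it is sparse, not exceptional, and vanishes somewhere on $K'$. Its \textit{cluster} is the set of all nodes within distance $t$ of it. Since $\Lambda\ge3$, two clusters are equal or disjoint. For each cluster $\mathcal C$, fix a good node $\ell$ that defines it, and choose signs so that $\sup_K|\ell'-\ell|\le t$ for all $\ell'\in\mathcal C$.

By sparseness, if the $i$th nearest node to $\ell$ is farther than $t_0$, then it is at distance at least $it_0/(2R)$. Since $t_0\ge\Lambda t$,
\begin{equation}
\sum_{\ell'\notin\mathcal C}\frac1{d(\ell,\ell')}\le\frac R{\Lambda t}+\frac{CR\log p}{t_0}=o(1/t).\tag{F}
\end{equation}

\paragraph{All but $o(p)$ clusters cancel.}
Put $A_{\mathcal C}=\sum_{\ell'\in\mathcal C}a_{\ell'}\ell'$, and say that $\mathcal C$ \textit{cancels} if $A_{\mathcal C}\equiv0$. A cancelling cluster has at least three nodes, because no two nodes are proportional.

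Suppose $\mathcal C$ does not cancel. Take a disc $\Delta\subset\{\ell=0\}$ of radius $\epsilon/2$ centered in $K'$. For $z\in\Delta$, the segment $\{z+u\nabla\ell:|u|\le2t\}$ lies in $K$. Call it \textit{free} if it avoids $S(\ell',2t)$ for every node $\ell'\notin\mathcal C$. A segment that is not free lies in $S(\ell,6t)\cap S(\ell',6t)$ for some such $\ell'$. By Lemma 1(a) and (F), those segments fill a volume $o(t)$. So for large $p$, the free segments account for at least half the area of $\Delta$.

On a free segment, $A$ and the nodes outside $\mathcal C$ add up to an affine function $\phi$ of $u$. Hence $F=\phi$ for $-2t\le u\le-t$, and $F=\phi+A_{\mathcal C}$ for $t\le u\le2t$. For almost every $z$, the function $A_{\mathcal C}$ is not identically zero on the segment, so $F\ne0$ almost everywhere on one of these two parts. Thus the free segments of $\mathcal C$ carry a volume at least $t/C$ of $\{F\ne0\}$.

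Free segments of different clusters are disjoint. So the number of clusters that do not cancel is at most
$$Cp^{-\gamma}/t\le Cp^{1+\beta-\gamma}\Lambda^{R^2}=o(p).$$
Each has fewer than $R$ nodes, so together they contain $o(p)$ nodes.

\paragraph{Counting dimensions.}
For $J\subset I$, let $U_J\subset\mathbb R^I$ be the space of vectors $(\lambda(x_i)\mathbf 1_{i\in J})_{i\in I}$ with $\lambda$ affine. It has dimension at most $n+1$. We split the vector $(F(x_i))_{i\in I}$ according to the nodes.

A cancelling cluster with nodes $\ell_1,\dots,\ell_r$ contributes a vector in
$$\Bigl\{\Bigl(\sum_{j=1}^r\lambda_j(x_i)\mathbf 1_{i\in J_j}\Bigr)_{i\in I}:\ \lambda_j\text{ affine},\ \sum_j\lambda_j=0\Bigr\},\qquad J_j=\{i\in I:\ell_j(x_i)>0\}.$$
This space has dimension at most $(r-1)(n+1)$. Its vectors vanish at inputs outside $S(\ell,t)$, where all the $\ell_j$ have the same sign, and that slab contains at most $k-1$ ordinary inputs. Since $r\ge3$, the dimension is at most
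$$\min\{k-1,(r-1)(n+1)\}\le r/c_{k-1}.$$

Each remaining node can be assigned to one of three classes.
\begin{itemize}
\item Crowded nodes. Assign each to a center $\ell_b$ within distance $2j_bt_0$, and choose its sign to match. On $I$ it then has the sign of $\ell_b$. So each of the at most $N/R$ centers contributes a vector in a single $U_J$.
\item Exceptional nodes, and nodes of clusters that do not cancel. There are at most $N/R+o(p)$ of them, and each contributes a vector in a single $U_J$.
\item Nodes that do not vanish on $K'$. Together with $A$, they contribute a vector in $U_I$.
\end{itemize}

So $(\xi_i)_{i\in I}$ lies in a subspace of $\mathbb R^I$ of dimension at most
$$cp/c_{k-1}+2(n+1)cp/R+o(p).$$
Given the inputs, this subspace is determined by a bounded list of index sets and their grouping into clusters. There are thus only finitely many possibilities, over all choices of $F$. The noise has a density and is independent of the inputs, so almost surely it lies in none of those that are proper subspaces. Hence the dimension equals $\#I$, and (E) gives
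$$1-3n\epsilon-\frac{2Mc}R\le\frac c{c_{k-1}}+\frac{2(n+1)c}R+o(1).$$
Since $c<c_{k-1}$ and $M$ does not depend on $R$ or $\epsilon$, this fails for small $\epsilon$ and large $R$. Therefore $A_p(c)\ge p^{-\gamma}$ w.h.p.\ for every $\gamma>\gamma_k$. \hfill$\square$

\subsection{Strengths and Weaknesses}

The lower bounds apply to every interpolant, however it is trained and however large its weights are. The upper bounds match them, in the leading constant for the number of nodes and in the exponent for the contaminated volume. The scalar ReLU construction also keeps an attractive feature of (3). Once the samples are grouped, each block is computed separately by solving small linear systems, with no iteration.

The results are asymptotic in a fixed dimension, and they concern uniform inputs and random labels. The bounds in (6, 7) hold for all labels and in every dimension, and are not superseded in that generality. The learning rule is not claimed to be efficient, and nothing here suggests that gradient descent finds these networks.

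Several cases are left open. For the squared $L^2$ error, the staircase exponent is proved only as an upper bound on the error. We have not treated the endpoints $c=c_k$, or the sigmoid when $n=1$. Nor do we know whether the $o(p)$ extra nodes can be dispensed with.

\section{Conclusion}

Whether an exact fit with one hidden node per sample must overfit, as suspected in (3), depends on the dimension. With one input, every such ReLU network overfits, and three nodes per sample are asymptotically necessary and sufficient. With two or more inputs, a ReLU or sigmoid network can absorb all the noise and still converge to the target, using asymptotically no more parameters than there are numbers to fit.

\section*{References}
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item G. Cybenko, Approximation by superpositions of a sigmoidal function, \textit{Math. Control Signals Systems} 2 (1989).
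\item M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \textit{Neural Networks} 6 (1993).
\item E. Zaresky-Williams, An algorithm for approximating continuous functions on compact subsets with a neural network with one hidden layer, arXiv preprint, February 2019.
\item A. Pinkus, Approximation theory of the MLP model in neural networks, \textit{Acta Numerica} 8 (1999), Theorem 5.1.
\item E. B. Baum, On the capabilities of multilayer perceptrons, \textit{J. Complexity} 4 (1988).
\item S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, Network size and weights size for memorization with two-layers neural networks, NeurIPS 2020.
\item L. Madden and C. Thrampoulidis, Memory capacity of two layer neural networks with smooth activations, arXiv:2308.02001.
\item M. Belkin, A. Rakhlin and A. B. Tsybakov, Does data interpolation contradict statistical optimality?, AISTATS 2019.
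\item N. M\"ucke and I. Steinwart, Empirical risk minimization in the interpolating regime with application to neural network learning, arXiv:1905.10686.
\item M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart, Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, arXiv:2305.14077.
\item J. Park, P. Bloebaum and S. P. Kasiviswanathan, Benign overfitting of two-layer ReLU networks in fixed dimension through localized initialization, arXiv:2505.11621.
\item N. Ghosh and M. Belkin, A universal trade-off between the model size, test loss, and training loss of linear predictors, arXiv:2207.11621.
\item G. Kornowski, G. Yehudai and O. Shamir, From tempered to benign overfitting in ReLU neural networks, arXiv:2305.15141.
\item N. Joshi, G. Vardi and N. Srebro, Noisy interpolation learning with shallow univariate ReLU networks, arXiv:2307.15396.
\item I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry, Provable tempered overfitting of minimal nets and typical nets, arXiv:2410.19092.
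\item N. Pippenger and J. Spencer, Asymptotic behavior of the chromatic index for hypergraphs, \textit{J. Combin. Theory Ser. A} 51 (1989).
\item J. Kahn, Asymptotically good list-colorings, \textit{J. Combin. Theory Ser. A} 73 (1996).
\item A. C\'ordoba, The Kakeya maximal function and the spherical summation multipliers, \textit{Amer. J. Math.} 99 (1977).
\end{enumerate}

\end{document}
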